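\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{eg}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\BOX}{\hfill\rule{2.2mm}{2.2mm}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\hN}{\widehat{\mathcal{N}}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Sat}{\operatorname{Sat}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Every constraint qualification implied by NNAMCQ is coNP-hard for complementarity systems,\\ with applications to bilevel programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract.} The no nonzero abnormal multiplier constraint qualification (NNAMCQ) is the basic constraint qualification for systems with complementarity or abstract constraints. Many weaker conditions have been proposed, including the relaxed constant positive linear dependence condition (RCPLD), and one would like at least one of them to be efficiently verifiable. We show that for complementarity systems with rational quadratic data, every constraint qualification implied by NNAMCQ is coNP-hard to verify. This holds even if it only has to give weak stationarity for linear objectives. The proof rests on a gap theorem for the linear complementarity problem: every class of matrices between $\mathbf P$ and $\mathbf Q_0$ is coNP-hard to recognize. Assuming ${\rm P}\ne{\rm NP}$, we then prove two dichotomies for abstract sets that are products of copies of a fixed finite union $\Gamma$ of rational polyhedra. A polynomial-time condition between NNAMCQ and the error bound property exists if and only if $\Gamma$ is Clarke regular. When $\Gamma$ is a union of boxes in the plane, a polynomial-time constraint qualification implied by NNAMCQ exists if and only if $\Gamma$ has no complementarity corner. The lower bounds for complementarity systems carry over to bilevel programs with a strongly convex lower level and coupling equality constraints.

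\section{Introduction}

A constraint qualification should be weak, so that it holds for many problems. It should also be verifiable, so that one can tell when it holds. For smooth equality and inequality constraints, the Mangasarian--Fromovitz constraint qualification (MFCQ) can be verified by linear programming. Conditions that tolerate dependent gradients were introduced by Janin \cite{Janin} and by Qi and Wei \cite{QW}. Andreani, Haeser, Schuverdt and Silva \cite{AHSS} weakened them to the relaxed constant positive linear dependence condition (RCPLD).

With bilevel programs in mind, Xu and Ye \cite{XY} extended RCPLD to the system
\begin{equation}\label{sys}
g(x)\le 0,\qquad h(x)=0,\qquad (G(x),H(x))\in\Omega^p,\qquad x\in C,
\end{equation}
where $\Omega^p:=\{(y,u)\in\R^p\times\R^p:0\le y\perp u\ge0\}$ and $C\subseteq\R^d$ is a product of closed sets. We write $\Omega:=\Omega^1$. Let $\mathcal F$ be the feasible set, let $x^*\in\mathcal F$, and suppose that $g,h,G,H$ are smooth. The point $x^*$ is \emph{M-stationary} for a locally Lipschitz objective $f$ if
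\begin{equation}\label{Mstat}
0\in\partial f(x^*)+\nabla g(x^*)^T\lambda^g+\nabla h(x^*)^T\lambda^h-\nabla G(x^*)^T\lambda^G-\nabla H(x^*)^T\lambda^H+\eta
\end{equation}
for some multipliers with
\begin{eqnarray}
&&0\le\lambda^g\perp g(x^*),\quad \eta\in\N_C(x^*),\quad \lambda_i^GG_i(x^*)=\lambda_i^HH_i(x^*)=0\ \mbox{ for all } i,\label{weak}\\
&&\lambda_i^G,\lambda_i^H>0\ \mbox{ or }\ \lambda_i^G\lambda_i^H=0\qquad\mbox{whenever } G_i(x^*)=H_i(x^*)=0.\label{Msign}
\end{eqnarray}
It is \emph{weakly stationary} if (\ref{Mstat}) and (\ref{weak}) can be satisfied. The \emph{no nonzero abnormal multiplier constraint qualification} (NNAMCQ) \cite{Outrata,Ye00} holds if for $f=0$ the only solution of (\ref{Mstat})--(\ref{Msign}) is zero. It reduces to MFCQ when $p=0$ and $C=\R^d$. The \emph{error bound property} holds at $x^*$ if there is $\alpha>0$ such that, for all $x\in C$ near $x^*$,
\begin{equation}\label{eb}
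d_{\mathcal F}(x)\le\alpha\phi(x),\qquad \phi(x):=\|g_+(x)\|+\|h(x)\|+\sum_{i=1}^pd_\Omega(G_i(x),H_i(x)).
\end{equation}
In \cite{XY}, RCPLD is shown to give M-stationarity of local minimizers. It also gives (\ref{eb}) under strict complementarity and Clarke regularity. Since RCPLD can be difficult to check, \cite[Section 4]{XY} collects sufficient conditions for it, the first of which is NNAMCQ.

RCPLD is one of many relaxations of NNAMCQ. Others are its versions for equilibrium and disjunctive constraints \cite{GL,XY2}, pseudonormality and quasinormality \cite{KS}, and the directional conditions used in \cite{BYZ,BCH,GY}. Further examples are asymptotic regularity \cite{Me20a} and the generalized Abadie and Guignard conditions \cite{FKO}. Verifiability is a recurring aim of this literature. In this paper we ask whether the aim can be reached at all: \emph{is there any constraint qualification, known or not, that is implied by NNAMCQ and can be verified in polynomial time?}

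To make the question precise we consider systems (\ref{sys}) whose functions are polynomials with rational coefficients and degree at most four. A \emph{complementarity system} is one with $C=\R^d$. For a fixed closed set $\Gamma\subseteq\R^q$, a \emph{$\Gamma$-system} is one with $p=0$ and $C=\R^{q_0}\times\Gamma^l$, where $q_0$ and $l$ are part of the input. An \emph{instance} is a system together with a rational feasible point $x^*$.

\begin{defn}\label{defcq}
A \emph{condition} is an arbitrary set of instances. It is a \emph{constraint qualification} if, for each instance in it, $x^*$ is weakly stationary for every linear objective that has a local minimum on $\mathcal F$ at $x^*$.
\end{defn}

This asks less than the usual definition, which makes lower bounds stronger. The constraint qualifications in our positive results give M-stationarity for all locally Lipschitz objectives. We prove the following.

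\begin{itemize}
\item[(a)] For complementarity systems, even with data of degree two, every constraint qualification implied by NNAMCQ is coNP-hard (Theorem \ref{main}). So none of them can be verified in polynomial time unless ${\rm P}={\rm NP}$, and none has short certificates unless ${\rm NP}={\rm coNP}$. The same holds for conditions that may depend on the objective and lie between NNAMCQ and exactness of the penalty $\phi$, with data of degree four (Theorem \ref{penalty}).
\item[(b)] Let $\Gamma$ be a finite union of rational boxes in the plane. If some tangent cone of $\Gamma$ consists of two perpendicular half-axes, every constraint qualification for $\Gamma$-systems implied by NNAMCQ is coNP-hard. Otherwise one of them can be verified in polynomial time (Corollary \ref{planar}). The second case covers vanishing, switching and or-constraints.
\item[(c)] Let $\Gamma$ be a finite union of rational polyhedra in any dimension. If $\Gamma$ is Clarke regular, NNAMCQ for $\Gamma$-systems can be verified in polynomial time. Otherwise every condition that is implied by NNAMCQ and implies the error bound property is coNP-hard (Theorem \ref{ebdich}).
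\end{itemize}

Statement (a) does not follow from the hardness of NNAMCQ itself, because weakening a condition can make it easier to check. By (b) and (c) this really happens for switching constraints. What is needed is a gap: instances that either satisfy NNAMCQ or have a minimizer with no multipliers at all.

We obtain this gap from the linear complementarity problem. Coxson \cite{Coxson} proved that recognizing $\mathbf P$-matrices is coNP-complete, and Tseng \cite{Tseng} did the same for several related classes. Ma, V\'egh and Vladu \cite[Section 7.1]{MVV} recently proved hardness for the classes between $\mathbf P$ and $\mathbf P_0$. These results do not give (a), since a matrix with a negative principal minor may still yield a solvable problem for every right-hand side. We show that it is hard to distinguish $\mathbf P$-matrices from $\mathbf P_0$-matrices for which some feasible problem has no solution (Theorem \ref{lcp}). To our knowledge this gap is new.

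Three ingredients of the proof have precedents. The passage from maxima and minima to a $\mathbf P$-matrix follows reductions for stochastic games, such as that of G\"artner and R\"ust \cite{GR}. The use of a fixed point of a nonexpansive map as an obstruction to solvability is as in Akian, Gaubert and Hochart \cite[Proposition 3.2]{AGH}. The comparison of partial assignments on small sets of variables is in the spirit of Barto and Kozik \cite{BK}. The new step is Proposition \ref{circuit}. It constructs a map that fixes every satisfying assignment of a formula, and is a contraction for every choice of its linear pieces if there is no such assignment.

The motivation in \cite{XY} is the bilevel program
\[
({\rm BP})\qquad \min F(x,y)\quad\mbox{s.t.}\quad a(x,y)\le0,\quad b(x,y)=0,\quad y\in S(x),
\]
where $S(x)$ and $V(x)$ denote the solution set and the optimal value of $\min_y\{f(x,y):g(x,y)\le0\}$. Replacing $y\in S(x)$ by
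\[
\nabla_yf(x,y)+\nabla_yg(x,y)^Tu=0,\qquad 0\le -g(x,y)\perp u\ge0
\]
gives the KKT reformulation (KP). Adding the constraint $f(x,y)-V(x)\le0$ to (KP) gives the combined program (CP) of Ye and Zhu \cite{YZ}. The value function is usually seen as the obstacle to verifying constraint qualifications for (CP). We show that (a) persists when $V$ is explicit and its constraint is redundant.

Section 2 contains preliminaries. Section 3 proves (a), Section 4 proves (b) and (c), and Section 5 treats bilevel programs.

We write $[n]:=\{1,\dots,n\}$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. We denote by $d_C$ the distance to $C$, by $K^\circ$ the polar of a cone $K$, and by $\sgn r\in\{-1,0,1\}^n$ the sign vector of $r\in\R^n$.

\section{Background and preliminaries}

We use the tangent cone $T_C$, the regular normal cone $\hN_C$, the limiting normal cone $\N_C$ and the limiting subdifferential $\partial$ as in \cite{RW}. A closed set is called Clarke regular if $\N_C=\hN_C$ at each of its points. It is classical that NNAMCQ implies the error bound property, and M-stationarity of local minimizers of locally Lipschitz objectives; see \cite{RW,Ye00}.

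A \emph{disjunctive set} is here a nonempty finite union $\Gamma\subseteq\R^q$ of rational convex polyhedra. The signs of the affine functions that describe these polyhedra divide $\Gamma$ into finitely many relatively open \emph{cells}. Each cell contains a rational point. For $z\in\Gamma$, the cone $T=T_\Gamma(z)$ is a finite union of rational polyhedral cones and depends only on the cell of $z$. Near $z$ the set $\Gamma$ coincides with $z+T$. Consequently
\begin{equation}\label{ncone}
\N_\Gamma(z)=\bigcup_{\xi\in T}\hN_T(\xi),
\end{equation}
and only finitely many different cones occur in the union, all rational and polyhedral. Moreover
\begin{equation}\label{regn}
\eta\in\hN_T(\xi)\iff \ip{\eta}{\xi}=0\ \mbox{ and }\ \ip{\eta}{\xi'}\le0\ \mbox{ for all }\xi'\in T\mbox{ near }\xi .
\end{equation}
The set $\Gamma$ is Clarke regular if and only if all its tangent cones are convex. We will also use the Tietze--Nakajima theorem: a closed, connected and locally convex subset of $\R^q$ is convex \cite{Valentine}.

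For $M\in\R^{p\times p}$ and $c\in\R^p$, the problem ${\rm LCP}(M,c)$ asks for $y$ with $(y,My+c)\in\Omega^p$. It is \emph{feasible} if $My+c\ge0$ for some $y\ge0$. We write $M\in\mathbf P$ if all principal minors of $M$ are positive, and $M\in\mathbf P_0$ if they are nonnegative. We write $M\in\mathbf Q$ if ${\rm LCP}(M,c)$ is solvable for all $c$, and $M\in\mathbf Q_0$ if it is solvable whenever it is feasible.

\begin{proposition}[{\cite[Section 3.3]{CPS}}]\label{pmat}
A matrix $M$ belongs to $\mathbf P$ if and only if $y=0$ is the only vector with $y_i(My)_i\le0$ for all $i$. In that case $M^T\in\mathbf P$, $M\in\mathbf Q$, and $My>0$ for some $y\ge0$.
\end{proposition}

A \emph{formula} $\Theta$ is a conjunction of clauses of three literals in $n\ge6$ Boolean variables. Assignments are vectors $\sigma\in\{\pm1\}^n$. A clause is a set $c$ of three pairs $(j,\epsilon)\in[n]\times\{\pm1\}$, and $\sigma$ satisfies it if $\sigma_j=\epsilon$ for some $(j,\epsilon)\in c$. Deciding that a formula is unsatisfiable is coNP-complete \cite{GJ}. All our lower bounds are polynomial-time many-one reductions from this problem.

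\begin{defn}
A \emph{circuit} with input $x\in\R^n$ is a finite list of nodes $w_1,w_2,\dots$ with $w_j=x_j$ for $j\in[n]$. Each later node is either a \emph{linear node}
\[
w_k=\sum_{i<k}c_{ki}w_i,\qquad c_{ki}\in\mathbb Q,\quad\sum_{i<k}|c_{ki}|\le1,
\]
or a \emph{max node} $w_k=\max\{w_{k'},w_{k''}\}$ with $k',k''<k$. The values of $n$ designated nodes form the output.

A \emph{relaxed evaluation} with input $x$ is a vector $w$ that satisfies the equations of the input nodes and the linear nodes, and for which each max node lies between its two arguments:
\[
(w_k-w_{k'})(w_k-w_{k''})\le0 .
\]
\end{defn}

Minima are formed by $\min\{a,b\}=-\max\{-a,-b\}$. The map computed by a circuit is positively homogeneous.

\begin{lemma}\label{relax}
\begin{itemize}
\item[\rm (i)] In a relaxed evaluation with input $x$, all nodes satisfy $|w_k|\le\|x\|_\infty$.
\item[\rm (ii)] If a node is formed from other nodes by nested maxima and minima, then in a relaxed evaluation its value lies between the least and the greatest of their values.
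\item[\rm (iii)] The difference of two exact evaluations is a relaxed evaluation. Hence the map computed by a circuit is nonexpansive in $\|\cdot\|_\infty$.
\end{itemize}
\end{lemma}
{\bf Proof.} Parts (i) and (ii) follow by induction along the list. For (iii), note that $\max\{a,b\}-\max\{a',b'\}$ lies between $a-a'$ and $b-b'$, and apply (i). \BOX

\section{Conditions implied by NNAMCQ for complementarity systems}

We begin with the main construction. The circuit has to reproduce each coordinate $\sigma_j$ of a satisfying assignment. It cannot simply copy $x_j$ to the output, since it must contract when the formula is unsatisfiable. We therefore pass each coordinate through a test of the whole formula. One family of partial assignments supports the value $+1$ and a second family supports the value $-1$.

\begin{proposition}\label{circuit}
From a formula $\Theta$ one can compute in polynomial time a circuit, with output map $\varphi:\R^n\to\R^n$, that has the following properties.
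\begin{itemize}
\item[\rm (i)] If $\Theta$ is unsatisfiable, the output of every relaxed evaluation with input $x$ has maximum norm at most $\frac12\|x\|_\infty$.
\item[\rm (ii)] If $\sigma$ satisfies $\Theta$, then $\varphi(\sigma)=\sigma$, and the equation $x=\varphi(x)+r$ has no solution when $\sgn r=\sigma$.
\end{itemize}
\end{proposition}
{\bf Proof.} Step 1: The construction. Let $\mathcal U$ be the family of six-element subsets of $[n]$. For $U\in\mathcal U$, let $\Sat(U)$ be the set of $a\in\{\pm1\}^U$ that satisfy all clauses whose variables lie in $U$. If some $\Sat(U)$ is empty, then $\Theta$ is unsatisfiable and we take $\varphi=0$. Assume that this does not happen.

For an ordered pair $e=(v,v')\in[n]^2$ write $x_e:=(x_v,x_{v'})$. For $j\in[n]$ and $\alpha,\beta\in\{\pm1\}^2$ define the nodes
\begin{eqnarray*}
z_{j,e}^{\alpha,\beta}&:=&\max\Big\{\min\{x_j,\alpha_1x_v,\alpha_2x_{v'}\},\ \min\big\{-x_j,\max\{-\beta_1x_v,-\beta_2x_{v'}\}\big\}\Big\},\\
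m_{j,e}^{\alpha,\beta}&:=&\frac1{10}\Big(z_{j,e}^{\alpha,\beta}-\sum_{\alpha'\ne\alpha}\ \sum_{\beta'\ne\beta}z_{j,e}^{\alpha',\beta'}\Big).
\end{eqnarray*}
The double sum has nine terms. For $U\in\mathcal U$ and $a,b\in\Sat(U)$ let
\[
\ell_{j,U}^{a,b}:=\frac1{36}\sum_{e\in U^2}m_{j,e}^{a_e,b_e},\qquad
\psi_{j,U}:=\max_{a\in\Sat(U)}\ \min_{b\in\Sat(U)}\ell_{j,U}^{a,b},\qquad
\psi_j:=\frac1{|\mathcal U|}\sum_{U\in\mathcal U}\psi_{j,U}.
\]
This is a circuit of polynomial size with output $\psi=(\psi_1,\dots,\psi_n)$. Put $K:=360|\mathcal U|$ and let $\varphi$ be the composition of $K$ copies of $\psi$.

Step 2: Satisfying assignments are fixed. Let the input be a satisfying assignment $\sigma$. Then every $z_{j,e}^{\alpha,\beta}$ equals $\pm1$, and $\sigma|_U\in\Sat(U)$ for all $U$.

If $\sigma_j=1$, then $z_{j,e}^{\alpha,\beta}=1$ exactly when $\alpha=\sigma_e$. So $m_{j,e}^{\sigma_e,\beta}=1$ for all $\beta$, and the choice $a=\sigma|_U$ gives $\ell_{j,U}^{a,b}=1$ for all $b$.

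If $\sigma_j=-1$, then $z_{j,e}^{\alpha,\beta}=-1$ exactly when $\beta=\sigma_e$. So $m_{j,e}^{\alpha,\sigma_e}=-1$ for all $\alpha$, and the choice $b=\sigma|_U$ gives $\ell_{j,U}^{a,b}=-1$ for all $a$.

All nodes lie in $[-1,1]$, so $\psi_{j,U}=\sigma_j$ in both cases. Thus $\psi(\sigma)=\sigma$ and $\varphi(\sigma)=\sigma$.

Step 3: Proof of (i). Consider a relaxed evaluation of the circuit $\psi$ with $\|x\|_\infty=1$. Suppose that $\epsilon\psi_j>1-1/K$ for some $j$ and some $\epsilon\in\{\pm1\}$. We show that $\Theta$ is satisfiable.

By Lemma \ref{relax}(i) all nodes lie in $[-1,1]$. Hence $\epsilon\psi_{j,U}>1-1/360$ for every $U$. By Lemma \ref{relax}(ii) there are $a^U,b^U\in\Sat(U)$ with
\[
\epsilon\,\ell_{j,U}^{a^U,b^U}>1-1/360 .
\]
The left side is the average of $360$ numbers of the form $\pm\epsilon z_{j,e}^{\alpha,\beta}$, each at most $1$. So all of them are positive. This means that for every $e\in U^2$,
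\[
\epsilon z_{j,e}^{a_e^U,\,b_e^U}>0,\qquad\mbox{and}\qquad \epsilon z_{j,e}^{\alpha,\beta}<0\quad\mbox{if }\alpha\ne a_e^U\mbox{ and }\beta\ne b_e^U .
\]
It follows that
\begin{equation}\label{agree}
a_e^U=a_e^{U'}\quad\mbox{or}\quad b_e^U=b_e^{U'}\qquad\mbox{whenever } e\in U^2\cap(U')^2 .
\end{equation}

Call $e$ \emph{$a$-consistent} if $a_e^U$ is the same for all $U$ with $e\in U^2$, and define \emph{$b$-consistent} in the same way. Every $e$ has one of these two properties. Indeed, suppose that $a_e^U\ne a_e^{U'}$. Then $b_e^U=b_e^{U'}$ by (\ref{agree}). For any $U''$ with $e\in(U'')^2$, the value $a_e^{U''}$ differs from $a_e^U$ or from $a_e^{U'}$. So (\ref{agree}) gives $b_e^{U''}=b_e^U$. We now distinguish two cases.
\begin{itemize}
\item[Case 1:] For every $v\in[n]$ there is $\pi(v)$ such that $(v,\pi(v))$ is $a$-consistent. Let $\sigma_v$ be the common value of $a_v^U$ over all $U\supseteq\{v,\pi(v)\}$. Given a clause with variables $v_1,v_2,v_3$, choose $U\in\mathcal U$ containing all $v_i$ and $\pi(v_i)$. Then $a^U$ satisfies the clause and agrees with $\sigma$ on its variables.
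\item[Case 2:] There is $v_0$ such that no pair $(v_0,v)$ is $a$-consistent. Then all these pairs are $b$-consistent. Let $\sigma_v$ be the common value of $b_v^U$ over all $U\supseteq\{v_0,v\}$. Given a clause, choose $U$ containing $v_0$ and the variables of the clause. Then $b^U$ satisfies the clause and agrees with $\sigma$ on its variables.
\end{itemize}
In both cases $\sigma$ satisfies $\Theta$.

Relaxed evaluations may be multiplied by positive scalars. So if $\Theta$ is unsatisfiable, each relaxed evaluation of $\psi$ has output of norm at most $(1-1/K)\|x\|_\infty$. Since $(1-1/K)^K<1/2$, part (i) follows.

Step 4: Completion of (ii). Let $\sigma$ satisfy $\Theta$, and suppose that $x=\varphi(x)+r$ with $\sgn r=\sigma$. By positive homogeneity we may assume that $\|r\|_\infty\le1$. Then $\kappa:=\|r-\sigma\|_\infty<1$. For every integer $k\ge0$ we have $\varphi(k\sigma)=k\sigma$, and Lemma \ref{relax}(iii) gives
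\[
\|x-(k+1)\sigma\|_\infty=\|\varphi(x)-\varphi(k\sigma)+r-\sigma\|_\infty\le\|x-k\sigma\|_\infty+\kappa .
\]
Hence $k-\|x\|_\infty\le\|x-k\sigma\|_\infty\le\|x\|_\infty+k\kappa$ for all $k$, which is impossible. \BOX

\begin{remark}\rm
By Lemma \ref{relax}(iii), $\varphi$ is a contraction with factor $\frac12$ in case (i). So it is coNP-hard to distinguish nonsmooth equations $x-\varphi(x)=r$ that are covered by Banach's fixed point theorem from equations that are unsolvable on an open orthant of right-hand sides.
\end{remark}

We next turn the circuit into a linear complementarity problem.

\begin{thm}\label{lcp}
From a formula $\Theta$ one can compute in polynomial time rational matrices $M\in\R^{p\times p}$ and $R\in\R^{p\times n}$ with the following properties.
\begin{itemize}
\item[\rm (i)] If $\Theta$ is unsatisfiable, then $M\in\mathbf P$.
\item[\rm (ii)] If $\Theta$ is satisfiable, then $M\in\mathbf P_0\setminus\mathbf Q_0$. Moreover ${\rm LCP}(M,Rr)$ has no solution whenever $\sgn r$ is a satisfying assignment.
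\end{itemize}
\end{thm}
{\bf Proof.} Step 1: Linear equations for the circuit. Take the circuit of Proposition \ref{circuit} and let $p$ be its number of max nodes. After adding an unused node we may assume that $p\ge1$. Introduce $y\in\R^p$ and replace the $i$th max node $w_k=\max\{w_{k'},w_{k''}\}$ by the equation $w_k=w_{k'}+y_i$. Put $u_i:=w_k-w_{k''}$. All nodes become linear functions $w(x,y)$. Thus
\[
\mbox{output}=Ax+By,\qquad u=Dx+Ey
\]
for rational matrices $A,B,D,E$. Their entries are bounded by $2(p+1)$ in absolute value, and the product of all denominators in the circuit is a common denominator. So they can be computed in polynomial time. The vector $w(x,y)$ is the exact evaluation if and only if $(y,u)\in\Omega^p$. It is a relaxed evaluation if and only if $y_iu_i\le0$ for all $i$.

Let $\gamma:=\frac12$ if $\Theta$ is unsatisfiable and $\gamma:=1$ otherwise. By Proposition \ref{circuit}(i) and Lemma \ref{relax}(i),
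\begin{equation}\label{gain}
y_iu_i\le0\ \mbox{ for all } i\quad\Longrightarrow\quad\|Ax+By\|_\infty\le\gamma\|x\|_\infty .
\end{equation}
Taking $y=0$ shows that $I-\theta A$ is invertible for $0<\theta<1/\gamma$. Whenever $I-\theta A$ is invertible, set
\[
M_\theta:=E+\theta D(I-\theta A)^{-1}B .
\]

Step 2: We show that $M_\theta\in\mathbf P$ for $0<\theta<1/\gamma$. Suppose that $y_i(M_\theta y)_i\le0$ for all $i$, and let $x:=\theta(I-\theta A)^{-1}By$. Then $u=M_\theta y$ and $x=\theta(Ax+By)$. By (\ref{gain}) we get $x=0$. By Lemma \ref{relax}(i) all nodes vanish, so $y=0$. Proposition \ref{pmat} proves the claim.

Step 3: The algorithm. It tests whether $I-A$ is invertible and, by linear programming, whether $M_1y>0$ for some $y\ge0$. If both tests succeed, it returns
\[
M:=M_1,\qquad R:=D(I-A)^{-1}.
\]
Otherwise it returns
\begin{equation}\label{fallback}
M:=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad Rr:=\begin{pmatrix}-r_1\\ r_1\end{pmatrix}.
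\end{equation}
If $\Theta$ is unsatisfiable, then $I-A$ is invertible and $M_1\in\mathbf P$. Both tests succeed, and (i) holds.

Let $\Theta$ be satisfiable. In case (\ref{fallback}) we have $M\in\mathbf P_0$ and $My+Rr=(y_2-r_1,r_1)$. The problem is infeasible for $r_1<0$, and feasible but unsolvable for $r_1>0$. So (ii) holds.

In the other case $M=\lim_{\theta\uparrow1}M_\theta\in\mathbf P_0$. Suppose that $y$ solves ${\rm LCP}(M,Rr)$, and let $x:=(I-A)^{-1}(By+r)$. Then $u=My+Rr$, so $w(x,y)$ is the exact evaluation and $x=Ax+By+r=\varphi(x)+r$. By Proposition \ref{circuit}(ii), $\sgn r$ is not a satisfying assignment. Finally, the second test shows that ${\rm LCP}(M,c)$ is feasible for every $c$. Hence $M\notin\mathbf Q_0$. \BOX

\begin{corollary}
Every class $\mathbf X$ of square matrices with $\mathbf P\subseteq\mathbf X\subseteq\mathbf Q_0$ is coNP-hard to recognize, even among rational $\mathbf P_0$-matrices.
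\end{corollary}

This applies at once to $\mathbf Q$, to $\mathbf Q_0$, and to the strictly semimonotone, regular, sufficient and row sufficient matrices; see \cite{CPS} for these classes. It also applies to any future existence criterion for the linear complementarity problem that depends only on the matrix and covers all $\mathbf P$-matrices.

With $M$ and $R$ from Theorem \ref{lcp} and an integer $k\ge1$, consider the following complementarity system in $(t,s,y)\in\R\times\R^n\times\R^p$:
\begin{equation}\label{hard}
s_j-t\le0,\quad -s_j-t\le0\quad(j\in[n]),\qquad (y,\ My+t^kRs)\in\Omega^p .
\end{equation}
The origin is feasible. By Theorem \ref{lcp}(ii), every feasible point satisfies
\begin{equation}\label{block}
(t,s)=0,\qquad\mbox{or}\qquad t>0\ \mbox{ and }\sgn s\mbox{ is not a satisfying assignment.}
\end{equation}

\begin{lemma}\label{gap}
If $\Theta$ is unsatisfiable, then (\ref{hard}) satisfies NNAMCQ at the origin. If $\sigma$ satisfies $\Theta$, then the origin is a global minimizer of
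\[
f_\sigma(t,s):=(n-1)t-\ip{\sigma}{s}
\]
subject to (\ref{hard}), and it is not weakly stationary.
\end{lemma}
{\bf Proof.} The term $t^kRs$ has zero derivative at the origin. Let $\Theta$ be unsatisfiable and consider (\ref{Mstat})--(\ref{Msign}) with $f=0$. The $t$-component says that the entries of $\lambda^g\ge0$ sum to zero, so $\lambda^g=0$. The $y$-component gives $\lambda^G=-M^T\lambda^H$. By (\ref{Msign}),
\[
\lambda_i^H(M^T\lambda^H)_i=-\lambda_i^H\lambda_i^G\le0\qquad\mbox{for all } i .
\]
Since $M^T\in\mathbf P$, we obtain $\lambda^H=\lambda^G=0$.

Now let $\sigma$ satisfy $\Theta$. By (\ref{block}), each feasible point has $\sigma_js_j\le0$ for some $j$. Together with $\|s\|_\infty\le t$ this gives $f_\sigma\ge0=f_\sigma(0)$. Take the inner product of (\ref{Mstat}) with $(1,\sigma,0)$. The objective contributes $-1$, each inequality contributes a nonpositive number, and the complementarity constraints contribute zero. So (\ref{Mstat}) has no solution with $\lambda^g\ge0$. \BOX

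\begin{thm}\label{main}
For complementarity systems with data of degree at most two, every constraint qualification implied by NNAMCQ is coNP-hard. NNAMCQ itself is coNP-complete.
\end{thm}
{\bf Proof.} By Lemma \ref{gap} with $k=1$, such a constraint qualification holds at the origin of (\ref{hard}) if and only if $\Theta$ is unsatisfiable.

It remains to show that NNAMCQ is in coNP. For each $i$, the set described by (\ref{Msign}) is the union of the nonnegative quadrant and the two axes. If NNAMCQ fails, then for some choice among these pieces the abnormal multipliers form a nonzero rational polyhedral cone. Given the choice, this can be checked by linear programming. \BOX

In particular the theorem applies to RCPLD and to all the other relaxations of NNAMCQ named in the introduction. Its last sentence shows that the common lower bound cannot be improved.

\begin{remark}\rm
When $\Theta$ is unsatisfiable, (\ref{hard}) satisfies more than NNAMCQ. The inequalities are linear, involve only the parameters $(t,s)$, and have a Slater point. Since $M\in\mathbf P$, the complementarity problem in $y$ is strongly regular in the sense of Robinson \cite{Robinson}. So Theorem \ref{main} holds for every constraint qualification that covers this classical situation.
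\end{remark}

The objective $f_\sigma$ depends on an unknown assignment. This is harmless for constraint qualifications, which do not involve the objective. Conditions such as calmness do involve it. For them we add a polynomial objective $f$ to the instance. We say that the \emph{penalty is exact} if $x^*$ is a local minimizer of $f+\mu\phi$ for some $\mu\ge0$.

\begin{thm}\label{penalty}
Consider complementarity systems with an objective, all data being of degree at most four, such that $x^*$ is a global minimizer. On these instances every condition that is implied by NNAMCQ and implies that the penalty is exact is coNP-hard.
\end{thm}
{\bf Proof.} Take (\ref{hard}) with $k=3$ and the objective
\[
f_\Theta(t,s):=\sum_{c}\ \prod_{(j,\epsilon)\in c}(t-\epsilon s_j)+t\,(nt^2-\|s\|^2)-t^3,
\]
where $c$ runs through the clauses. At a feasible point all the products and the middle term are nonnegative. If some $s_j=0$, the middle term is at least $t^3$. Otherwise, by (\ref{block}), $\sgn s$ violates some clause, and the corresponding product is at least $t^3$. So the origin is a global minimizer for every $\Theta$.

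If $\Theta$ is unsatisfiable, NNAMCQ holds by Lemma \ref{gap}. If $\sigma$ satisfies $\Theta$, then at the points $(t,t\sigma,0)$ with $t\downarrow0$ we have $f_\Theta=-t^3$ and $\phi=O(t^4)$. Hence the penalty is not exact. \BOX

\section{Verifiable conditions for abstract constraint sets}

In this section $\Gamma\subseteq\R^q$ is a fixed disjunctive set and all instances are $\Gamma$-systems. We first consider constraint qualifications and then error bounds.

\begin{defn}
Let $z\in\Gamma$. A \emph{normal branch} of $\Gamma$ at $z$ is a rational polyhedral convex cone $K$ with $K\subseteq T_\Gamma(z)$ and $K^\circ\subseteq\N_\Gamma(z)$. We say that $\Gamma$ has a \emph{complementarity corner} at $z$ if
\[
T_\Gamma(z)=L+(\R_+\xi^1\cup\R_+\xi^2),
\]
where $L$ is a rational subspace and $\xi^1,\xi^2$ are rational vectors that are linearly independent modulo $L$.
\end{defn}

Restricting a problem to one convex branch is a familiar device, for example for switching constraints \cite{Me20b}. It gives part (i) of the next theorem.

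\begin{thm}\label{cqsets}
\begin{itemize}
\item[\rm (i)] If $\Gamma$ has a normal branch at each of its points, then some condition implied by NNAMCQ can be verified in polynomial time and gives M-stationarity of local minimizers for all locally Lipschitz objectives.
\item[\rm (ii)] If $\Gamma$ has a complementarity corner, then every constraint qualification implied by NNAMCQ is coNP-hard, even for data of degree at most two.
\end{itemize}
\end{thm}
{\bf Proof.} (i) Fix one normal branch for each cell of $\Gamma$. Given an instance, let $K:=\R^{q_0}\times K_1\times\dots\times K_l$, where $K_i$ is the branch at the $i$th block of $x^*$. The condition is that NNAMCQ holds at $x^*$ for
\begin{equation}\label{branch}
g(x)\le0,\qquad h(x)=0,\qquad x\in x^*+K .
\end{equation}
Since $K^\circ\subseteq\N_C(x^*)$, it follows from NNAMCQ for the original system. It says that a rational polyhedral cone is $\{0\}$, so it can be verified by linear programming.

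Near $x^*$ the set $x^*+K$ is contained in $C$. So if $x^*$ is a local minimizer on $\mathcal F$, it is also one subject to (\ref{branch}). Under the condition it therefore satisfies (\ref{Mstat}) with $\eta\in K^\circ\subseteq\N_C(x^*)$.

(ii) We may take the corner at a rational point $\bar z$. There are rational linear coordinates $(y,u,v,w)$ for $z-\bar z$, with $y,u\in\R$, in which $\Gamma$ is given near $\bar z$ by $(y,u)\in\Omega$ and $v=0$. With $M$ and $R$ from Theorem \ref{lcp}, take free variables $(t,s)$ and $p$ blocks in $\Gamma$. Collect the first two coordinates of the blocks in $y,u\in\R^p$ and impose
\[
-t\le s_j\le t\quad(j\in[n]),\qquad u-My-tRs=0 .
\]
Let $x^*$ be given by $(t,s)=0$ and all blocks equal to $\bar z$.

Consider an abnormal multiplier. As before $\lambda^g=0$. In the dual coordinates, $\eta$ has $y$-part $M^T\lambda^h$, $u$-part $-\lambda^h$, and all other parts zero. The two entries of a vector in $\N_\Omega(0)$ have a nonnegative product, so $\lambda_i^h(M^T\lambda^h)_i\le0$ for all $i$. Hence NNAMCQ holds if $\Theta$ is unsatisfiable.

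If $\sigma$ satisfies $\Theta$, then (\ref{block}) holds at all feasible points near $x^*$. The proof of Lemma \ref{gap} shows that $x^*$ is a local minimizer of $f_\sigma$ and is not weakly stationary. \BOX

Unions of boxes are the ortho-disjunctive sets of \cite{BCH}. In the plane the two cases of Theorem \ref{cqsets} exhaust them. A rational box is a product of closed intervals, possibly degenerate, with rational or infinite endpoints.

\begin{corollary}\label{planar}
Let $\Gamma\subseteq\R^2$ be a nonempty finite union of rational boxes. If some tangent cone of $\Gamma$ consists of two perpendicular half-axes, the conclusion of Theorem \ref{cqsets}(ii) holds. Otherwise the conclusion of Theorem \ref{cqsets}(i) holds.
\end{corollary}
{\bf Proof.} The first assertion is immediate. For the second, let $T=T_\Gamma(z)$. It is a union of the origin, half-axes and closed quadrants. If $T$ is convex, take $K=T$. Suppose that it is not.

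If $T$ contains two adjacent quadrants, say the upper half-plane, then one lower quadrant is missing. So $(0,-1)$ is a regular normal along the adjacent horizontal half-axis. By (\ref{ncone}) the upper half-plane is a normal branch.

Next suppose that $T$ contains no two adjacent quadrants but contains a whole axis, say the horizontal one. Then one upper and one lower quadrant are missing. In the same way $(0,\pm1)\in\N_\Gamma(z)$, and the axis is a normal branch.

In the remaining case $T$ contains at most one half of each axis. Being nonconvex, it consists of two perpendicular half-axes, which is excluded. \BOX

For error bounds we obtain a complete answer in every dimension. The key is to extract a binary choice from an arbitrary failure of regularity.

\begin{lemma}\label{pair}
Suppose that $\Gamma$ is not Clarke regular. Then there are a rational point $\bar z\in\Gamma$, vectors $\xi^+,\xi^-\in T:=T_\Gamma(\bar z)$ and rational vectors $\eta^+,\eta^-$ such that
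\begin{itemize}
\item[\rm (i)] $\eta^+\in\hN_T(\xi^+)$ and $\eta^-\in\hN_T(\xi^-)$;
\item[\rm (ii)] $\ip{\eta^+}{\xi^-}\ge0$ and $\ip{\eta^-}{\xi^+}\ge0$;
\item[\rm (iii)] $\alpha\eta^++\beta\eta^-\notin\N_\Gamma(\bar z)$ for all $\alpha,\beta>0$.
\end{itemize}
\end{lemma}
{\bf Proof.} Step 1: Choice of $\bar z$. Among the cells with a nonconvex tangent cone choose one of largest dimension. Let $\bar z$ be a rational point of it, let $L$ be the subspace parallel to it, and write $\N:=\N_\Gamma(\bar z)$. Then $T+L=T$. For $\xi\in T\setminus L$ and small $\rho>0$, the point $\bar z+\rho\xi$ lies in a cell of larger dimension. So $T$ is locally convex at every point outside $L$.

Step 2: Two normals whose sum is not in $\N$. Choose $\xi,\xi'\in T$ with $\xi+\xi'\notin T$. They are linearly independent modulo $L$, since otherwise their sum would lie in $\R_+\xi+L$ or in $\R_+\xi'+L$. Hence
\[
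\{\lambda\in L^\perp:\ip{\lambda}{\xi}>0,\ \ip{\lambda}{\xi'}>0\}
\]
is nonempty and open in $L^\perp$. It does not meet $T^\circ$. By (\ref{ncone}) and (\ref{regn}), $\N\setminus T^\circ$ is covered by finitely many proper subspaces of $L^\perp$. So this open set contains a rational $\lambda\notin\N$.

The section $B:=\{\zeta\in T:\ip{\lambda}{\zeta}=1\}$ is closed and locally convex, because it misses $L$. It is not convex, by the choice of $\xi$ and $\xi'$. It has finitely many connected components, each a finite union of rational polyhedra. By the Tietze--Nakajima theorem each component is convex, and is therefore a rational polyhedron. Take two different components $B_0$ and $B_1$. As disjoint rational polyhedra they are separated by a rational vector $\omega$:
\[
c_0:=\max_{\zeta\in B_0}\ip{\omega}{\zeta}<c_1:=\min_{\zeta\in B_1}\ip{\omega}{\zeta}.
\]
Let the extrema be attained at $\zeta^0$ and $\zeta^1$. Put $\nu_0:=\omega-c_0\lambda$ and $\nu_1:=c_1\lambda-\omega$. Near $\zeta^i$ the set $T$ coincides with the cone over $B_i$. By (\ref{regn}), $\nu_i\in\hN_T(\zeta^i)$ for $i=0,1$. Moreover
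\[
\ip{\nu_0}{\zeta^1}=\ip{\nu_1}{\zeta^0}=c_1-c_0>0,\qquad \nu_0+\nu_1=(c_1-c_0)\lambda\notin\N .
\]

Step 3: Shortening the segment. Let $\delta:=\nu_1-\nu_0$ and $\nu_\tau:=\nu_0+\tau\delta$. Define
\[
S^\pm:=\{\tau\in[0,1]:\ \nu_\tau\in\hN_T(\zeta)\mbox{ for some }\zeta\in T\mbox{ with }\pm\ip{\delta}{\zeta}\ge0\}.
\]
By (\ref{ncone}), $S:=S^+\cup S^-$ is the set of $\tau\in[0,1]$ with $\nu_\tau\in\N$. It is the union of the finitely many closed intervals $J_\zeta:=\{\tau\in[0,1]:\nu_\tau\in\hN_T(\zeta)\}$, which have rational endpoints. By Step 2 we have $0\in S^+$, $1\in S^-$ and $\frac12\notin S$. If $J_\zeta$ has more than one point, then $\ip{\delta}{\zeta}=0$ by (\ref{regn}). So the endpoints of every component of $S$ with more than one point belong to $S^+\cap S^-$.

Let $(a_1,b_1),\dots,(a_m,b_m)$ be the components of $[0,1]\setminus S$ in increasing order. By the preceding paragraph, $m\ge1$, $a_1\in S^+$ and $b_m\in S^-$. Let $i$ be the least index with $b_i\in S^-$. If $i>1$, then $b_{i-1}\notin S^-$, so the component $[b_{i-1},a_i]$ of $S$ is a single point of $S^+$. Thus $a_i\in S^+$ in every case.

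Put $\eta^+:=\nu_{a_i}$ and $\eta^-:=\nu_{b_i}$. Let $\xi^+$ and $\xi^-$ be points of $T$ as in the definitions of $a_i\in S^+$ and $b_i\in S^-$. Then (i) and (iii) hold. Since $\ip{\eta^+}{\xi^+}=\ip{\eta^-}{\xi^-}=0$, we also have
\[
\ip{\eta^-}{\xi^+}=(b_i-a_i)\ip{\delta}{\xi^+}\ge0,\qquad \ip{\eta^+}{\xi^-}=-(b_i-a_i)\ip{\delta}{\xi^-}\ge0,
\]
which is (ii). \BOX

\begin{thm}\label{ebdich}
\begin{itemize}
\item[\rm (i)] If $\Gamma$ is Clarke regular, then NNAMCQ, which implies the error bound property, can be verified in polynomial time.
\item[\rm (ii)] If $\Gamma$ is not Clarke regular, then every condition that is implied by NNAMCQ and implies the error bound property is coNP-hard. This holds even if $g$ has one convex quadratic component, its other components are affine, and there are no equalities.
\end{itemize}
\end{thm}
{\bf Proof.} (i) The cone $\N_C(x^*)$ is a product of rational polyhedral convex cones from a fixed finite list. So NNAMCQ can be checked by linear programming.

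(ii) We use Lemma \ref{pair} and identify $\pm$ with $\pm1$. Given $\Theta$, take blocks $z_1,\dots,z_n\in\Gamma$ and free scalar variables $t$, $w_j$ for $j\in[n]$, and $v_c$ for each clause $c$. Consider
\begin{equation}\label{ebsys}
\begin{array}{ll}
\displaystyle w_j+\sum_{c\ni(j,\epsilon)}v_c-\ip{\eta^\epsilon}{z_j-\bar z}\le0&\quad(j\in[n],\ \epsilon=\pm1),\\[4mm]
\displaystyle t^2-\sum_jw_j-\sum_cv_c\le0,\qquad -v_c\le0&\quad(c\mbox{ a clause}).
\end{array}
\end{equation}
Let $x^*$ be given by $z_j=\bar z$ for all $j$ and $(t,w,v)=0$.

Consider an abnormal multiplier with entries $\alpha_{j,\epsilon},\tau,\gamma_c\ge0$ for the three groups of inequalities. Its $w_j$-, $v_c$- and $z_j$-components read
\[
\alpha_{j,+}+\alpha_{j,-}=\tau,\qquad \sum_{(j,\epsilon)\in c}\alpha_{j,\epsilon}=\tau+\gamma_c,\qquad \alpha_{j,+}\eta^++\alpha_{j,-}\eta^-\in\N_\Gamma(\bar z).
\]
By Lemma \ref{pair}(iii), $\alpha_{j,+}\alpha_{j,-}=0$. If $\tau>0$, there is for each $j$ exactly one $\sigma_j$ with $\alpha_{j,\sigma_j}>0$, and the second equation shows that $\sigma$ satisfies $\Theta$. If $\tau=0$, the whole multiplier vanishes. So NNAMCQ holds when $\Theta$ is unsatisfiable.

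Now let $\sigma$ satisfy $\Theta$. For small $\rho>0$ define $x^\rho$ by $z_j=\bar z+\rho\xi^{\sigma_j}$ and $(t,w,v)=0$. This point is feasible by Lemma \ref{pair}(i) and (ii). By (\ref{regn}), all points of $C$ near $x^\rho$ satisfy $\ip{\eta^{\sigma_j}}{z_j-\bar z}\le0$ for all $j$. Each clause contains some pair $(j,\sigma_j)$. Hence every feasible point near $x^\rho$ satisfies
\[
t^2\le\sum_jw_j+\sum_cv_c\le\sum_j\Big(w_j+\sum_{c\ni(j,\sigma_j)}v_c\Big)\le\sum_j\ip{\eta^{\sigma_j}}{z_j-\bar z}\le0 .
\]
Changing the coordinate $t$ of $x^\rho$ to a small $\varepsilon>0$ therefore gives a point of $C$ with $d_{\mathcal F}=\varepsilon$ and $\phi=\varepsilon^2$. Since $x^\rho\to x^*$ as $\rho\downarrow0$, the error bound property fails at $x^*$. \BOX

\begin{eg}\rm
Let $\Gamma\subseteq\R^2$ be one of the sets
\[
\{(a,b):b\ge0,\ ab\le0\},\qquad\{(a,b):ab=0\},\qquad\{(a,b):\min\{a,b\}\le0\},
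\]
which model vanishing, switching and or-constraints. None of them is Clarke regular. By Theorem \ref{ebdich}, NNAMCQ and all its relaxations that still give an error bound are coNP-hard. None of them has a complementarity corner. By Corollary \ref{planar}, a constraint qualification weaker than NNAMCQ can nevertheless be verified by linear programming. For $\Gamma=\Omega$ both tasks are coNP-hard.
\end{eg}

\begin{remark}\rm
The system in \cite{XY} also allows Lipschitz inequalities. Let $\chi:\R^q\to\R$ be a continuous, nonconvex, piecewise affine function with rational data. By the Tietze--Nakajima theorem, $\Gamma={\rm epi}\,\chi$ is not Clarke regular. In (\ref{ebsys}) we may replace each constraint $(z,r)\in\Gamma$ by $\chi(z)-r\le0$. This changes neither NNAMCQ, now written with $\partial\chi$ (see \cite[Theorem 8.9]{RW}), nor the residual at points of $C$. So the hardness in Theorem \ref{ebdich}(ii) holds for such inequalities too.

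The error bound in \cite[Corollary 3.1]{XY} assumes strict complementarity, regularity of the inequality functions and regularity of the abstract set. Dropping any one of these three assumptions thus makes every condition between NNAMCQ and the error bound property coNP-hard.
\end{remark}

We do not know a dichotomy for constraint qualifications over arbitrary disjunctive sets. For instance, Theorem \ref{cqsets} does not decide the case of three rays that positively span the plane.

\section{Applications to bilevel programs}

Let $\mathcal B$ be the class of programs (BP) with rational polynomial upper level data and with the lower level problem
\[
\min_y\ \tfrac12\|y-z\|^2\quad\mbox{s.t.}\quad y\ge0,
\]
where $z$ is a subvector of $x$. This lower level problem is separable and strongly convex, and its constraint gradients are linearly independent. Its value function $V(x)=\frac12\|\min\{z,0\}\|^2$ is continuously differentiable, so Definition \ref{defcq} applies to (CP).

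The value function constraint is redundant, so (CP) and (KP) have the same feasible set. NNAMCQ never holds for (CP) itself \cite{YZ}. On $\mathcal B$, however, NNAMCQ for (KP) implies the error bound property for (CP). It therefore gives M-stationarity and an exact penalty at local minimizers of (CP). Here the residual of (CP) is that of (KP) plus $(f-V)_+$.

\begin{thm}\label{bilevel}
Consider programs in $\mathcal B$ together with a rational feasible point of {\rm (CP)}.
\begin{itemize}
\item[\rm (i)] Every constraint qualification for {\rm (CP)}, or for {\rm (KP)}, that holds whenever {\rm (KP)} satisfies NNAMCQ is coNP-hard, even for upper level constraints of degree at most two.
\item[\rm (ii)] Suppose that $F$ is part of the input, the upper level data have degree at most four, and the given point is a global solution. Then every condition that holds whenever {\rm (KP)} satisfies NNAMCQ, and implies that the penalty for {\rm (CP)} is exact, is coNP-hard.
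\end{itemize}
\end{thm}
{\bf Proof.} Take $M$ and $R$ from Theorem \ref{lcp}. Let $x=(t,s,z)\in\R\times\R^n\times\R^p$ and let the upper level constraints be
\begin{equation}\label{upper}
-t\le s_j\le t\quad(j\in[n]),\qquad y-z-My-t^kRs=0,
\end{equation}
with $k=1$ for (i) and $k=3$ for (ii). The remaining constraints of (KP) are $y-z-u=0$ and $(y,u)\in\Omega^p$. The given point is the origin. At every feasible point $u=My+t^kRs$, so $(t,s,y)$ satisfies (\ref{hard}).

Let $\Theta$ be unsatisfiable and consider an abnormal multiplier for (KP). Denote by $\alpha$ the multiplier of the equation in (\ref{upper}) and by $\beta$ that of $y-z-u=0$. The $t$-component shows that the multipliers of the inequalities vanish. The $z$-, $u$- and $y$-components give
\[
\beta=-\alpha,\qquad\lambda^H=\alpha,\qquad\lambda^G=-M^T\alpha .
\]
By (\ref{Msign}) we have $\alpha_i(M^T\alpha)_i\le0$ for all $i$, and so $\alpha=0$. Thus (KP) satisfies NNAMCQ.

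Let $\sigma$ satisfy $\Theta$. By Lemma \ref{gap} the origin is a global solution of (BP), (KP) and (CP) for $F=f_\sigma$. Consider the direction with $(t,s)=(1,\sigma)$ and $z=y=u=0$. It is orthogonal at the origin to the gradients of $f-V$, of both equations and of the complementarity constraints. As in Lemma \ref{gap}, the origin is not weakly stationary for (CP) or for (KP). This proves (i).

For (ii) take $F=f_\Theta$. By the proof of Theorem \ref{penalty} the origin is a global solution for every $\Theta$. If $\sigma$ satisfies $\Theta$, consider the points with $s=t\sigma$, $z=y=u=0$ and $t\downarrow0$. There $F=-t^3$, while the residual of (CP) is $O(t^4)$. So the penalty is not exact. \BOX

The proof uses upper level equations that couple $x$ and $y$, as do the bilevel examples in \cite[Section 5]{XY}. We make no claim for programs without coupling constraints. Our lower bounds also do not cover conditions that are not implied by NNAMCQ, such as linear independence, linearity of the data, or the rank conditions of \cite[Sections 4 and 5]{XY}. Theorem \ref{bilevel} does show that, unless ${\rm P}={\rm NP}$, any constraint qualification for (CP) that can be verified in polynomial time must fail on some programs in $\mathcal B$ whose KKT reformulation satisfies NNAMCQ.

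\end{document}
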